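# Optimal Post Hoc Suboptimality Bounds for Weighted A* with Reopening

Claude

*Autonomous unpublished manuscript*

## Abstract

Once Weighted A* (wA*) has stopped, its run can often certify a suboptimality much smaller than its weight $W$. Holte et al. introduced one such certificate, the $F$ bound, and proved that a second, the $f$ bound, dominates it when the heuristic is consistent. We determine how far these bounds can be improved for wA* with reopening on black-box directed graphs with admissible heuristics. We first give a formula for the smallest valid bound, $B^*$, in terms of the explored edges. The $F$ and $f$ bounds can exceed $B^*$ by a factor arbitrarily close to $W$. We then derive a bound that stores no edges, dominates both earlier bounds without assuming consistency, and is never larger than $(W+1)B^*/(B^*+1)$. It is therefore within a factor $(W+1)/2$ of every valid bound. Finally, we prove that this guarantee cannot be improved, for any value of $B^*$ in $[1,W)$, by a method that only observes the search and uses $o(n^2)$ bits on problems with $n$ states.

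## 1 Introduction

Given an admissible heuristic, wA* (Pohl 1970) finds a solution whose cost $C$ is at most $W$ times the optimal cost $C^*$. A *post hoc* bound uses information gathered during the search to limit $C/C^*$ more tightly.

Two kinds are in use. The $f$ bound divides $C$ by the smallest unweighted $f$-value on Open (Hansen and Zhou 2007; see also Likhachev, Gordon, and Thrun 2003; Thayer and Ruml 2008). The other kind uses the largest priority selected during the search. Chen et al. (2019) base a termination test on this quantity, and the $F$ bound of Holte et al. (2019) combines it with a correction term. Recent work still relies on weighted priorities and minimum $f$-values for its lower bounds (Shperberg et al. 2025). Holte et al. prove that the $f$ bound dominates the $F$ bound for consistent heuristics, and show that this fails for inconsistent ones. They do not determine how far either is from the best possible bound.

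We begin by identifying that best bound, $B^*$ (Section 3). It can be computed in near-linear time, but the computation needs the explored edges, which wA* does not keep. In Section 4 we show that every bound computed from the search tree alone, including the $F$ and $f$ bounds, can be almost $W$ when $B^*=1$.

Our main result is the *$R$ bound* (Section 5). For wA* with reopening and any admissible heuristic, its value $B_R$ satisfies
$$\frac{C}{C^*}\ \le\ B^*\ \le\ B_R\ \le\ \min\left\{F\text{ bound},\ f\text{ bound},\ \frac{(W+1)B^*}{B^*+1}\right\}.$$
It needs one extra bit and one extra number per state. It rests on a structural property of wA*: the $g$-value improvements left unpropagated at termination cannot add up, along any path, to more than the largest selected priority minus $C$.

In Section 6 we show that the last term above cannot be lowered by an observer with subquadratic memory. The worst-case ratios to $B^*$ are therefore exactly as follows.

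| Information used | Best worst-case ratio to $B^*$ |
|---|---|
| The search tree, without state identities | $W$ |
| Observation of the search with $o(n^2)$ bits | $(W+1)/2$ |
| All explored edges | $1$ |

## 2 Preliminaries

A problem consists of a finite directed graph with edge costs $c\ge0$, a start state $s$, a set of goal states, and a finite admissible heuristic $h\ge0$. We write $h^*(v)$ for the true distance from $v$ to a goal. The heuristic is consistent if $h(v)\le c(v,w)+h(w)$ on every edge. Throughout, $0<C^*<\infty$ and $W\ge1$.

A node is a state together with a path to it, of cost $g$. We put $f=g+h$ and $f^W=g+Wh$, and call $f^W$ the *priority*. On each iteration wA* selects a node of least priority from Open, with ties broken arbitrarily. It stops if the node is a goal and expands it otherwise. A new path to a known state is discarded unless it is strictly cheaper. A strictly cheaper path goes on Open, replacing any node there for the same state. This happens even if the state has already been expanded, in which case it is *reopened*.

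The iterations are numbered $1,\dots,T$, and $G$ is the goal selected on iteration $T$. We use the following quantities:

- $g_t(v)$, the $g$-value of state $v$ when iteration $t$ begins, or $\infty$ if $v$ has not been generated. It is nonincreasing in $t$.
- $\mu_t$, the priority selected on iteration $t$. Thus $\mu_T=C$.
- $F=\max_t\mu_t$.
- $f_{min}^t$ and $g_{min}^t$, the least $f$-value and $g$-value on Open when iteration $t$ begins.

"The final Open list" means Open when iteration $T$ begins. The values $g(v)$, $f(v)$ and $f^W(v)$ of a state also refer to that moment. The two existing bounds are
$$f\text{ bound}=\frac{C}{f^T_{min}},\qquad F\text{ bound}=\frac{CW}{F+(W-1)g^t_{min}},$$
where $t$ is any iteration with $\mu_t=F$.

Two facts hold for every edge $(v,w)$.

**(A)** If $v$ is expanded on iteration $\tau$, then $g_t(w)\le g_\tau(v)+c(v,w)$ for all $t>\tau$.

**(B)** If $v$ has been generated but is not on Open when iteration $t$ begins, then $g_t(w)\le g_t(v)+c(v,w)$.

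Fact (B) follows from (A) because, with reopening, such a $v$ has been expanded with its current $g$-value.

The *run* consists of the sequence of selected states, the edges leaving the expanded states with their costs, and the $h$-value and goal status of every generated state. A *post hoc bound* is a function of $W$ and the run that is at least $C/C^*$ for every run on every problem. One bound *dominates* another if it is never larger. This is a black-box definition. Outside knowledge, such as a common divisor of all edge costs (used by Shperberg et al. 2025), is not part of the run.

## 3 How Tight Can a Post Hoc Bound Be?

Let $V$ be the set of generated states and $X$ the set of states expanded at least once. We call $U=V\setminus X$ the *frontier*. It contains $G$. The final Open list holds all of $U$, and possibly some reopened states as well.

The *explored graph* has vertex set $V$ and all the edges leaving $X$. Let $d(v,w)$ denote distance in this graph, so that $d(s,v)\le g(v)$. Define
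$$\hat h(u)=\max_{v\in V}\,\{h(v)-d(v,u)\},\qquad L^*=\min_{u\in U}\,\{d(s,u)+\hat h(u)\},\qquad B^*=\frac{C}{L^*}.$$
Taking $v=u$ shows $\hat h\ge h\ge0$. If $h$ is consistent, then $\hat h=h$.

The next theorem combines two established ideas. The function $\hat h$ is the forward propagation of Mérő (1984) carried to completion; Helmert et al. (2019, Appendix E) consider such propagation over the whole state space. Attaching a goal edge to an unexpanded state is the adversary argument of Dechter and Pearl (1985).

**Theorem 1.** *$B^*$ is a post hoc bound, and it dominates every post hoc bound. On problems with consistent heuristics it also dominates every bound that is valid only for such problems.*

*Proof:* For all $v,u\in V$ with $d(v,u)<\infty$ we have $h(v)\le h^*(v)\le d(v,u)+h^*(u)$. Hence $\hat h\le h^*$, and in particular $\hat h=0$ on goals.

No goal is expanded, so an optimal solution has a first state $u$ outside $X$. This state is in $U$, and the path up to it lies in the explored graph. Thus
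$$C^*\ge d(s,u)+h^*(u)\ge L^*.$$

Now form a second problem from the explored graph by adding, for each non-goal $u\in U$, an edge $(u,G)$ of cost $\hat h(u)$. Since wA* never examines an edge leaving $U$, the given run is also a run on this problem.

Any path from a state $v$ to a goal meets $U$ for the first time at some $u$, so it costs at least $d(v,u)+\hat h(u)\ge h(v)$. Hence $h$ is admissible. If $h$ was consistent, the new edges have cost $h(u)$ and $h$ remains consistent.

The optimal cost of the second problem is exactly $L^*$. The usual wA* guarantee applied to it gives $L^*\ge C/W>0$. Every valid bound must be at least $C/L^*$ on the second problem, and it has the same value on the first. ∎

Two runs of Dijkstra's algorithm compute $B^*$. The first finds $d(s,\cdot)$. The second starts with label $-h(v)$ on each $v$ and ends with the labels $-\hat h$. With $m$ explored edges this takes $O(m+|V|\log|V|)$ time. However, the edges must be stored, or else generated twice more. The rest of the paper asks what can be achieved without doing either.

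## 4 Why Can the Existing Bounds Be Far from $B^*$?

The $f$ bound has two sources of avoidable error. The first is that, with an inconsistent heuristic, a node can have a smaller $f$-value than one of its ancestors. The standard pathmax idea corrects for this (Mérő 1984; Dechter and Pearl 1985).

For a node $a$, let $p(a)$ be the largest $f$-value among $a$ and its ancestors, each ancestor taken with the $g$-value it has on $a$'s path. Let $p_{min}$ be the least $p$-value on the final Open list. These values are only recorded and do not affect the search.

**Lemma 1.** *We have $p_{min}\le C^*$. Moreover, for every iteration $t$,*
$$Wp_{min}\ \ge\ Wf^t_{min}\ \ge\ \mu_t+(W-1)g^t_{min}. \tag{1}$$

*Proof:* Follow an optimal solution from $s$. By (B), its states have optimal $g$-values up to and including the first one on the final Open list. Such a state exists because no goal is expanded. The path of its node extends to an optimal solution, so by admissibility all $f$-values on that path are at most $C^*$.

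For the first inequality in (1), take any node on the final Open list. Each of its ancestors stayed on Open from its creation until its expansion, which created the next node of the path. So the node or one of its ancestors was on Open when iteration $t$ began, and its $p$-value is at least $f^t_{min}$.

The second inequality follows by applying $Wf=f^W+(W-1)g$ to each node on Open at iteration $t$. ∎

Thus $C/p_{min}$ dominates the $F$ and $f$ bounds for every admissible heuristic. For a consistent heuristic $p=f$, and we recover the theorem of Holte et al.

The second source of error is that a reopened state is treated as though nothing were known about its successors. For consistent heuristics this is the only source: if a frontier state attains $f^T_{min}$, then $f^T_{min}\ge L^*$ and the $f$ bound equals $B^*$.

No adjustment of the existing formulas can remove this second error. Call a post hoc bound a *tree bound* if it depends only on $W$ and the following data for each node ever placed on Open: its parent, $g$-value, $h$-value, goal status, and times of insertion and removal. A tree bound is not told which state a node represents. The $F$ bound, the $f$ bound and $C/p_{min}$ are all tree bounds.

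**Theorem 2.** *For every $W>1$ and $\eta>0$ there is a four-state problem with a consistent heuristic on which $B^*=1$ and every tree bound exceeds $W-\eta$.*

*Proof:* Let $D\ge1/(W-1)$. Put $h(s)=h(y)=D+1$, $h(x)=D$ and $h(G)=0$. The edges are
$$c(s,x)=\tfrac{W+1}{2},\qquad c(s,y)=0,\qquad c(y,x)=1,\qquad c(y,G)=WD.$$
The heuristic is consistent. wA* expands $s$, then $x$ with priority $WD+\frac{W+1}2$, and then $y$ with priority $WD+W$. This reopens $x$ with priority $WD+1$ and generates $G$ with priority $WD$, so $G$ is selected next. Since $U=\{G\}$, we have $L^*=C=WD$ and $B^*=1$.

Now redirect the edge $(y,x)$ to a new state $x'$, with $h(x')=D$ and an edge $(x',G)$ of cost $D$. The heuristic is still consistent and the data available to a tree bound are unchanged, but $C^*=D+1$. So every tree bound is at least $WD/(D+1)$ on both problems. Taking $D$ large proves the theorem. ∎

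## 5 Correcting for Reopened States

Reopened states cannot simply be ignored. Their improved $g$-values have not been passed on, so a frontier state $u$ may have $g(u)>d(s,u)$. A path to $u$ may also pass through many reopened states, each holding back an improvement. The following lemma limits their combined effect.

**Lemma 2.** *Every $v\in V$ satisfies $d(s,v)\ge g(v)-(F-C)$. Every $u\in U$ also satisfies $d(s,u)\ge C-Wh(u)$.*

*Proof:* Let $M_t=\max_{t'\ge t}\mu_{t'}$, which is nonincreasing from $M_1=F$ to $M_T=C$. For $v\in X$, let $\Delta(v)$ be the sum of $M_\tau-M_{\tau+1}$ over the iterations $\tau$ that expand $v$. Each iteration before $T$ expands exactly one state, so
$$\Delta(v)\ge0,\qquad \sum_{v\in X}\Delta(v)=F-C. \tag{2}$$

For $v\in V$ define
$$\psi(v)=\min_t\,\{g_t(v)-\mu_t\}.$$
Then $\psi(s)=-F$. We claim that every explored edge $(v,w)$ satisfies
$$\psi(w)\le\psi(v)+c(v,w)+\Delta(v). \tag{3}$$
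Let $t$ attain the minimum for $v$, so that $g_t(v)$ is finite. There are two cases.

**Case 1. $v$ is not on Open when iteration $t$ begins.** By (B),
$$\psi(w)\le g_t(w)-\mu_t\le g_t(v)+c(v,w)-\mu_t=\psi(v)+c(v,w).$$

**Case 2. $v$ is on Open when iteration $t$ begins.** Its priority is then at least $\mu_t$, so $\psi(v)\ge-Wh(v)$. Since $(v,w)$ is explored, some iteration $\tau<T$ expands $v$. (It does not matter whether $\tau$ precedes $t$.) Choose $t'>\tau$ with $\mu_{t'}=M_{\tau+1}$. By (A),
$$\begin{aligned}
\psi(w)&\le g_{t'}(w)-\mu_{t'}\\
&\le g_\tau(v)+c(v,w)-M_{\tau+1}\\
&=-Wh(v)+c(v,w)+\mu_\tau-M_{\tau+1}\\
&\le\psi(v)+c(v,w)+M_\tau-M_{\tau+1}.
\end{aligned}$$
This proves (3).

Sum (3) along a shortest explored path from $s$ to $v$ that repeats no state. Each $\Delta$-value occurs at most once, so (2) gives
$$\psi(v)\le-F+d(s,v)+(F-C)=d(s,v)-C.$$
The first statement follows because $\psi(v)\ge g(v)-F$. A frontier state $u$ is on Open on every iteration for which $g_t(u)$ is finite. Hence $\psi(u)\ge-Wh(u)$, which gives the second statement. ∎

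For $u\in U$, the two inequalities together say that $d(s,u)\ge g(u)+C-\min\{F,f^W(u)\}$. We therefore define
$$R=\min_{u\in U}\Big\{f(u)+C-\min\{F,f^W(u)\}\Big\}.$$
This quantity locates $L^*$ to within $F-C$, even for inconsistent heuristics.

**Lemma 3.** $R\le L^*\le R+(F-C)$.

*Proof:* The first inequality follows from Lemma 2 and $\hat h\ge h$.

For the second, let $u$ attain the minimum defining $R$, and put $e=\max\{0,F-f^W(u)\}$. Then $R+F-C=f(u)+e$. Let $v$ attain the maximum defining $\hat h(u)$, so that $d(v,u)$ is finite and
$$L^*\le d(s,u)+h(v)-d(v,u). \tag{4}$$

**Case 1. $v=u$.** Then (4) gives $L^*\le f(u)\le f(u)+e$.

**Case 2. $v\ne u$.** An explored edge leaves $v$, so $v$ was expanded, with priority at most $F$. Thus $d(s,v)+Wh(v)\le F$. From (4) we get both
$$L^*\le g(u)+h(v)\qquad\text{and}\qquad L^*\le d(s,v)+h(v),$$
the latter by the triangle inequality. Adding $W-1$ times the former to the latter,
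$$\begin{aligned}
WL^*&\le(W-1)g(u)+d(s,v)+Wh(v)\\
&\le(W-1)g(u)+F\\
&=Wf(u)+F-f^W(u)\\
&\le W(f(u)+e).
\end{aligned}$$
Dividing by $W$ completes the proof. ∎

The *$R$ bound* is
$$B_R=\frac{C}{\max\{R,\ p_{min}\}}.$$

**Theorem 3.** *For wA\* with reopening and any admissible heuristic, the $R$ bound is a post hoc bound that dominates both the $F$ bound and the $f$ bound. On every run,*
$$B^*\ \le\ B_R\ \le\ \frac{(W+1)B^*}{B^*+1}\ \le\ \frac{W+1}{2}\,B^*. \tag{5}$$
*If $F=C$, then $B_R=B^*$.*

*Proof:* Let $L=\max\{R,p_{min}\}$. Lemma 1, Lemma 3 and Theorem 1 give $L\le C^*$. So $B_R$ is a post hoc bound, and $B^*\le B_R$ by Theorem 1. The dominance claims follow from (1).

Inequality (1) also gives $F\le WL$. By Lemma 3,
$$L^*+C\ \le\ R+F\ \le\ (W+1)L.$$
Dividing by $C$ gives $1/B^*+1\le(W+1)/B_R$, which is the middle inequality of (5). The last inequality holds because $B^*\ge1$. If $F=C$, Lemma 3 gives $R=L^*$. ∎

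One consequence of (5) is that $B_R<W$ whenever $B^*<W$. If any post hoc bound improves on $W$ for a given run, then the $R$ bound does.

As an example, take the four-state problem of Theorem 2 with $W=10$ and $D=99$. Here $C=990$, $F=1000$ and $f^T_{min}=p_{min}=100$. The $F$ and $f$ bounds both equal $9.9$. Because $U=\{G\}$, we have $R=990$, and the $R$ bound certifies that the solution is optimal.

To compute $B_R$, keep the running maximum $F$, a $p$-value for each open node, and one bit per state recording whether it has ever been expanded. This takes constant time per generated node, followed by one scan of the final Open list. The proof of (5) also works with $F/W$ in place of $p_{min}$. That guarantee therefore needs only the bits and the single number $F$.

## 6 Can the Correction Be Improved?

One might hope to get closer to $B^*$ by keeping a better summary of the explored edges. To cover all such methods, define a *monitor* to be an algorithm that observes the run as it happens, including discarded duplicates, and outputs a number at the end. It has unlimited computing time. It may read wA*'s current Open and Closed lists, with their $g$-values, $h$-values and parent pointers, free of charge. It may not generate successors itself or influence the search.

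We count only the bits that the monitor carries from one iteration to the next. Ties in wA* are broken by any fixed rule that depends only on wA*'s lists. The $R$ bound is computed by a monitor.

**Theorem 4.** *Let $1\le\beta<W$ and $\eta>0$. Suppose that, on every problem with $2N+4$ states and a consistent heuristic, a monitor's output is*

1. *at least $C/C^*$, and*
2. *at most $\dfrac{(W+1)\beta}{\beta+1}-\eta$ if $B^*\le\beta$.*

*If the monitor is deterministic, it needs at least $N^2$ bits. If it is randomized and meets these requirements with probability at least $2/3$ on each problem, it needs $\Omega(N^2)$ bits.*

The proof is in Appendix A. With $\beta=1$, the theorem shows that the factor $(W+1)/2$ in (5) is optimal for monitors with subquadratic memory. The appendix also shows that reopening is essential: without it, such monitors cannot guarantee any factor smaller than $W$.

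The hard problems have many edges per state. When the branching factor is a small constant, storing the explored edges increases wA*'s memory by only a constant factor, and $B^*$ can be computed directly.

## 7 Conclusions

For wA* with reopening and an admissible heuristic, we have identified the best black-box post hoc bound, $B^*$. The $F$ and $f$ bounds can miss it by a factor approaching $W$, because they do not distinguish reopened states from unexplored ones. The $R$ bound makes this distinction, dominates both, and is always within a factor $(W+1)/2$ of $B^*$. No monitor with subquadratic memory has a better worst-case factor.

These results are analytical. We have not measured how often the $R$ bound improves on the earlier bounds in benchmark domains. With a consistent heuristic, no post hoc bound can improve on the $f$ bound unless every state attaining $f^T_{min}$ is a reopened one, so the frequency of that event is the first thing to measure.

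## Appendix A. Improving on the $R$ bound's guarantee requires quadratic memory

*Proof of Theorem 4:* Put
$$K=\frac{(W+1)\beta}{\beta+1},\qquad \theta=\frac{K-1}{W-1},\qquad A=W(1-\theta).$$
Then $\tfrac12\le\theta<1$, and
$$1-\theta+W\theta=K,\qquad A+\theta=W+1-K=K/\beta.$$
Choose $\varepsilon>0$ small enough that
$$2\varepsilon<(W-1)(1-\theta)\qquad\text{and}\qquad\frac{K-\varepsilon}{1+3\varepsilon}>K-\eta.$$
The first condition implies $A-2\varepsilon>1-\theta$ and $K-\varepsilon>1$.

We define a problem for each set $E\subseteq\{1,\dots,N\}^2$ and each pair $(i,j)\in\{1,\dots,N\}^2$. Its states are $s,y,u,G$, $x_1,\dots,x_N$ and $z_1,\dots,z_N$. The heuristic is $1$ on $s$ and $y$, is $0$ on the goal $G$, and is $\theta$ elsewhere. The edges are as follows.

| Edge | Cost |
|---|---|
| $s\to y$ | $0$ |
| $s\to x_k$, for all $k$ | $A-2\varepsilon$ |
| $s\to z_l$, for all $l$ | $A-\varepsilon$ |
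| $x_k\to z_l$, for $(k,l)\in E$ | $\varepsilon$ |
| $z_j\to u$ | $2\varepsilon$ |
| $u\to G$ | $\theta$ |
| $y\to x_i$ | $1-\theta$ |
| $y\to G$ | $K-\varepsilon$ |

The heuristic is consistent by the choice of $\varepsilon$. After expanding $s$, wA* proceeds in four stages.

1. It expands every $x_k$, with priority $W-2\varepsilon$. Each resulting path to a $z_l$ costs $A-\varepsilon$ and is discarded.
2. It expands every $z_l$, with priority $W-\varepsilon$. This generates $u$ with priority $W+\varepsilon$.
3. It expands $y$, with priority $W$. This reopens $x_i$ with priority $K$ and generates $G$ with priority $K-\varepsilon$.
4. It selects $G$, so $C=K-\varepsilon$.

Up to the end of stage 1, the run does not depend on $(i,j)$. At that point wA*'s lists do not depend on $E$, and neither does anything observed afterwards.

**Case 1. $(i,j)\in E$.** The path $s,y,x_i,z_j,u,G$ costs $1+3\varepsilon$. By requirement 1, the output is at least $(K-\varepsilon)/(1+3\varepsilon)>K-\eta$.

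**Case 2. $(i,j)\notin E$.** We have $U=\{u,G\}$ and $d(s,G)=C$. No path to $z_j$ passes through $y$, so $d(s,u)=A+\varepsilon$. Since $\hat h=h$,
$$L^*=\min\{C,\ K/\beta+\varepsilon\}\ \ge\ C/\beta.$$
Hence $B^*\le\beta$, and by requirement 2 the output is at most $K-\eta$.

The monitor's memory at the end of stage 1 therefore determines, for every pair $(i,j)$, whether $(i,j)\in E$. A deterministic monitor must have different memory contents for each of the $2^{N^2}$ sets $E$, so it needs $N^2$ bits.

For randomized monitors we use the lower bound for the Index problem (Kremer, Nisan, and Ron 1999). If one party holds $q$ bits and sends a single message, from which a second party can recover any chosen bit with probability at least $2/3$, then the message needs $\Omega(q)$ bits. The memory at the end of stage 1 is such a message, with $q=N^2$. ∎

Finally, consider wA* without reopening. Use the same problems with $\theta=0$ and $K=A=W$, and the same conditions on $\varepsilon$. The heuristic is still consistent. The four stages are unchanged, except that $x_i$ is not put back on Open. In Case 1, $C/C^*>W-\eta$. In Case 2, $L^*=\min\{C,W+\varepsilon\}=C$, so the explored edges prove the solution optimal. By the same argument, a valid monitor that reports at most $W-\eta$ whenever $B^*=1$ needs $\Omega(N^2)$ bits.

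## References

Chen, J.; Sturtevant, N. R.; Doyle, W.; and Ruml, W. 2019. Revisiting suboptimal search. In *SoCS*, 18–25.

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A*. *Journal of the ACM* 32(3):505–536.

Hansen, E. A., and Zhou, R. 2007. Anytime heuristic search. *Journal of Artificial Intelligence Research* 28:267–297.

Helmert, M.; Lattimore, T.; Lelis, L. H. S.; Orseau, L.; and Sturtevant, N. R. 2019. Iterative budgeted exponential search. In *IJCAI*. Extended version: arXiv:1907.13062.

Holte, R. C.; Majadas, R.; Pozanco, A.; and Borrajo, D. 2019. Error analysis and correction for Weighted A*'s suboptimality (extended version). arXiv:1905.11346.

Kremer, I.; Nisan, N.; and Ron, D. 1999. On randomized one-round communication complexity. *Computational Complexity* 8(1):21–49.

Likhachev, M.; Gordon, G.; and Thrun, S. 2003. ARA*: Anytime A* with provable bounds on sub-optimality. In *NIPS*.

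Mérő, L. 1984. A heuristic search algorithm with modifiable estimate. *Artificial Intelligence* 23(1):13–27.

Pohl, I. 1970. Heuristic search viewed as path finding in a graph. *Artificial Intelligence* 1:193–204.

Shperberg, S. S.; Morad, N.; Siag, L.; Felner, A.; and Atzmon, D. 2025. Bidirectional bounded-suboptimal heuristic search with consistent heuristics. arXiv:2511.10272.

Thayer, J. T., and Ruml, W. 2008. Faster than Weighted A*: An optimistic approach to bounded suboptimal search. In *ICAPS*.
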